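# Backpropagation Is Worth Half the Bits: Convex Losses on High-Dimensional Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

The Straight-Through (ST) estimator is usually viewed as a cheap, biased substitute for the exact gradient of a discrete objective. We show that it can be exponentially more useful than the loss values that define this gradient. We study convex losses that can be evaluated only on a uniform grid of spacing $\Delta=1/n$ in $[-1,1]^d$, where $d$ is large compared with $n$ and with the logarithm of the number of evaluations. For 1-smooth losses, the optimal worst-case error is asymptotically $\Delta/8+O(\Delta^2)$ with forward passes alone, and $\Delta^2/8$ with backward passes. The same square law holds, up to constants, for every Hölder class from Lipschitz to smooth. Giving up backpropagation therefore doubles the required bit-width. We then determine how many backward passes are needed. For smooth losses, $B$ of them give optimal error $\Theta(\Delta^2+\Delta/\sqrt{B+1})$, even when exponentially many forward passes are allowed. In every Hölder class, ST attains the optimal order of error with the optimal order $n^2$ of backward passes.

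## 1 Introduction

A model with discrete variables can learn from two signals. The forward pass returns the loss of the sampled code, and this is all that REINFORCE (Williams, 1992) uses. The backward pass returns the derivative of the loss at that code, and Straight-Through (ST; Bengio et al., 2013) passes it on to the parameters.

Liu et al. (2023) identify ST as a first-order approximation of the exact gradient and derive a second-order one, ReinMax. They also suggest that such estimators beat REINFORCE on hard problems because a vector carries more information than a scalar. In continuous optimization this advantage is limited, since $d+1$ loss values reproduce a gradient. In the discrete case, the exact gradient is itself determined by loss values. Both facts suggest that backpropagation can save only a polynomial amount of work. We therefore ask: *what can be achieved with backward passes that cannot be achieved with forward passes?*

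Consider $d$ variables, each taking values in a grid of spacing $\Delta=1/n$. Both methods below keep a vector $w\in[-1,1]^d$, start at $w=0$, and return a stochastic rounding of the average updated iterate.

> **Algorithm 1: one step of ST.**
> 1. Round $w$ stochastically to a code $X$.
> 2. Set $G\gets\nabla f(X)$, using one backward pass.
> 3. Set $w\gets\mathrm{clip}(w-\eta G)$.

> **Algorithm 2: one forward-only step, with window $m$.**
> 1. For each $i$, take $m$ consecutive grid intervals whose union contains $w_i$. Pick the $k$-th with probability proportional to $\min(k,m+1-k)^2$. Let $X_i$ be a uniformly random endpoint of it. All choices are independent.
> 2. Let $X^{i,+}$ and $X^{i,-}$ be $X$ with coordinate $i$ at the upper and lower endpoint. Set $G_i\gets\frac d\Delta\big(f(X^{i,+})-f(X^{i,-})\big)$, using $d+1$ forward passes in total.
> 3. Set $w\gets\mathrm{clip}(w-\eta G)$.

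On smooth convex losses, Algorithm 1 reaches error $O(\Delta^2)$, while Algorithm 2 reaches only $O(\Delta)$. We prove that in high dimension no forward-only method closes this gap. A convex function can have a slope of order $\Delta$ that appears in its derivative at the grid points and leaves almost all of its values there unchanged.

There are three contributions. Each concerns convex losses evaluated on the grid, and the lower bounds require high dimension.

- We determine the optimal error with and without backpropagation in every Hölder class. The first is the square of the second, up to constants. For smooth losses we also find the leading constants.
- We prove a lower bound for every mixture of forward and backward passes. It is tight for all budgets on smooth losses. It also shows that ST uses the optimal order of backward passes in every Hölder class.
- We extend the lower bound to methods that are given the exact gradient up to exponentially small adversarial error. In this setting ST has a guarantee that the gradient it approximates does not provide.

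## 2 Related Work and Preliminary

**Codes, Losses and Passes.** Let $n\ge1$ be an integer and $\Delta=1/n$. The *codes* are the points of $\mathcal A=(\Delta\mathbb Z\cap[-1,1])^d$. We use the averaged inner product $\langle x,y\rangle=\frac1d\sum_ix_iy_i$ and its norm $\|\cdot\|$, so every code has norm at most 1. Gradients refer to this inner product, that is, $\nabla_if=d\cdot\partial f/\partial x_i$.

For $\nu\in[0,1]$, let $\mathcal F_\nu$ be the class of convex $f:\mathbb R^d\to\mathbb R$ with
$$\|\nabla f(x)-\nabla f(x')\|\le\|x-x'\|^\nu .$$
The class $\mathcal F_1$ consists of the 1-smooth convex losses. For $\nu=0$, $\nabla f$ is a fixed choice of subgradients, and the class contains all $\frac12$-Lipschitz convex losses.

A *forward pass* at a code $x$ returns $f(x)$. A *backward pass* returns $f(x)$ and $\nabla f(x)$. Both are exact. The letters $c$ and $C$ denote positive universal constants.

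**Gradient Estimators.** For a distribution $\pi_\theta$ on codes, the exact gradient of the expected loss is
$$\frac{\partial}{\partial\theta}E_{X\sim\pi_\theta}[f(X)]=\sum_{x\in\mathcal A}f(x)\frac{\partial\pi_\theta(x)}{\partial\theta}.\tag{1}$$
REINFORCE estimates it from forward passes. ST, ST Gumbel-Softmax (Jang et al., 2017) and ReinMax use backward passes at codes. If $X$ is a stochastic rounding of $w$, so that $E[X]=w$, the ST estimate is $\nabla f(X)$.

Recent work continues to improve the bias and variance of estimators of (1) (Hooper & Shekhovtsov, 2026; Wang & Bui, 2026). Gourevitch et al. (2026) observe that the performance of ST depends on how $f$ is extended beyond the codes. We measure a method by the loss of the code that it finds.

**Error Floors and Oracle Complexity.** Li et al. (2017) bound the error of quantized training in terms of $\Delta$. Eamaz (2027) obtains a bound quadratic in $\Delta$, with a sharp constant, for ST on a trained last layer. Upper bounds of this order also follow from the inexact-oracle analysis of Devolder et al. (2014). Our upper bounds for ST are of this known kind and are included for completeness.

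Minimizing convex functions over the integers to high accuracy takes exponentially many queries, with gradients (Basu et al., 2023) or with values (Kerger, 2026). Those models allow queries at fractional points. The closest lower bounds to ours are those of Singer & Vondrák (2015) and Risteski & Li (2016), who hide a random direction behind small errors in function values. We borrow their use of concentration. Our values, however, are exact and come from an exactly convex function.

## 3 Learning Discrete Variables: an Oracle Perspective

We first compare the two signals on smooth losses, where the mechanism is simple and the constants are sharp. We then treat general convex losses and mixed budgets.

### 3.1 Forward Passes Have First-order Error

**Definition 3.1.** Consider randomized adaptive algorithms that make at most $T\ge1$ passes, at most $B$ of them backward, and return a code $\widehat X$. Their optimal error is
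$$\mathcal E_\nu(B,T)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F_\nu}\ \Big(E[f(\widehat X)]-\min_{x\in\mathcal A}f(x)\Big).$$

**Theorem 3.1.** *Let $0<\delta<1/3$, $T\ge(d+1)n^2$ and $d\ge32n^2\delta^{-2}\ln\frac{T+1}\delta$. Then*
$$(1-2\delta)\frac\Delta8\le\mathcal E_1(0,T)\le\frac\Delta8+9\Delta^2,$$
$$(1-3\delta)\frac{\Delta^2}8\le\mathcal E_1(T,T)\le\frac{\Delta^2}8+\frac2{\sqrt{T-1}}.$$

Appendix B contains the proof.

The first lower bound starts from $\|x\|^2/4$. To coordinate $i$ we add a periodic ripple that vanishes on the grid and has slope $-s_i\Delta/8$ there, where $s$ is a secret sign vector. Convexity then lets us continue this slope along a valley that ends at the code $s$. A forward pass sees the valley only if its code is already correlated with $s$. One backward pass at the origin reveals $s$ completely.

### 3.2 General Convex Losses and Mixed Budgets

The next theorem holds in every dimension.

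**Theorem 3.2.** *For every $f\in\mathcal F_\nu$, the following expected errors are achievable, even relative to the minimum of $f$ over $[-1,1]^d$.*

*(a) Algorithm 1 achieves $8\Delta^{1+\nu}$ with $n^2$ backward passes.*

*(b) Algorithm 2 achieves $84\Delta^{(1+\nu)/2}$ with $(d+1)n$ forward passes.*

*(c) If $\nu=1$ and $1\le B\le n^2$, a combination achieves $13\Delta/\sqrt B$ with at most $B$ backward passes and $(d+1)n^2$ forward passes.*

Appendix C contains the proof. Our main result is the converse.

**Theorem 3.3.** *Let $\nu\in[0,1]$, $0\le B\le T$ and $d\ge Cn^2\min(B+1,n^2)\ln(2nT)$. Then*
$$\mathcal E_\nu(B,T)\ \ge\ c\Big(\Delta^2+\frac{\Delta}{\sqrt{B+1}}\Big)^{(1+\nu)/2}.$$

Appendix D contains the proof.

The proof hides $B+1$ directions. Each backward pass reveals at most one, and forward passes reveal none. Chains of hidden directions are classical (Nemirovski & Yudin, 1983; Carmon et al., 2020), but on a continuous domain $d+1$ function values can stand in for a gradient. We prescribe the values and the gradients on the grid separately, and then prove that one smooth convex function has both. This is possible because the span of the hidden directions stays away from the nonzero grid vectors.

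**Corollary 3.4.** *Suppose $T\ge(d+2)n^2$ and $d\ge Cn^4\ln(2nT)$. Up to universal constants,*

| Backward passes | Losses | Optimal error |
|---|---|---|
| $B=0$ | every $\nu\in[0,1]$ | $\Delta^{(1+\nu)/2}$ |
| $n^2\le B\le T$ | every $\nu\in[0,1]$ | $\Delta^{1+\nu}$ |
| $0\le B\le T$ | $\nu=1$ | $\Delta^2+\Delta/\sqrt{B+1}$ |

*For every $\nu$, error $O(\Delta^{1+\nu})$ requires $B+1=\Omega(n^2)$. The first row needs only $d\ge Cn^2\ln(2nT)$.*

This follows directly from Theorems 3.2 and 3.3. In this range of dimensions it has three consequences.

**Half the Bits.** A variable uses $\log_2n+O(1)$ bits. To come within $\epsilon$ of the minimum over the cube, ST needs $\frac1{1+\nu}\log_2\frac1\epsilon+O(1)$ bits per variable. Forward-only methods need twice as many, up to an additive constant.

**An Exponential Separation.** Fix a sufficiently large $n$. ST reaches error $8\Delta^{1+\nu}$ in $n^2$ passes, whatever the dimension. Any forward-only method needs $\exp(\Omega(d/n^2))$ passes for the same guarantee.

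**No Acceleration to the Floor.** For smooth losses, gradients at arbitrary points give error $O(\Delta^2)$ in $O(n)$ steps (Nesterov, 1983). Gradients at codes require order $n^2$ steps, regardless of momentum, temperature or the order of the estimator. Devolder et al. (2014) prove a related obstruction for abstract inexact oracles. Here it arises for the exact gradients of a smooth function, and it survives exponentially many forward passes.

## 4 Straight-Through and the Exact Gradient

The weakness of forward passes might be blamed on sampling variance. This section shows that it persists when the variance is removed.

### 4.1 Access to the Exact Gradient

A *statistical query* (Kearns, 1998) specifies weights $\mu$ on codes with $\sum_x|\mu(x)|\le1$. It receives $\sum_x\mu(x)f(x)$ up to an adversarial error of at most $1/T$. For joint or factorized softmax distributions, each coordinate of (1) is such a sum.

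**Remark 4.1.** *Theorem 3.3 remains true when any of the forward passes may be replaced by statistical queries.*

Appendix E contains the proof. Since $T$ may be exponential in $d$, this covers every optimizer driven by an exponentially accurate version of (1). An estimator that beats the bound must use information from the backward pass beyond such an approximation.

### 4.2 Second-order Accuracy and First-order Traps

ReinMax uses backward passes, so the bound for $B=0$ does not apply to it. However, at temperature one its mean equals the exact gradient on quadratics. This follows from Theorem 3.2 of Liu et al. (2023), because Heun's rule is exact there.

**Remark 4.2.** *Let $d\ge4$ and $f(x)=\frac12\|x\|^2-\frac12\langle\mathbf 1,x\rangle^2-\frac\Delta8\langle\mathbf 1,x\rangle$, a quadratic in $\mathcal F_1$. Let $\mathcal L(w)$ be the expected loss of the stochastic rounding of $w$. Throughout the box $\max_i|w_i|\le\Delta/8$, the direction $-\nabla\mathcal L$ moves every nonzero coordinate towards $0$. The code $0$ has error at least $\Delta/8$.*

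Appendix E contains the proof. When each variable chooses between its two neighboring levels, the mean ReinMax update therefore has a trap with error of order $\Delta$. ST started at this trap reaches error $8\Delta^2$, by Theorem 3.2.

## 5 Discussions

**Scope.** The bounds are worst-case statements about convex losses on uniform grids. They do not predict which estimator wins on a particular network. The restriction to codes is essential, since finite differences at arbitrary points recover the gradient of a smooth loss.

**What Is Not Sharp.** For $\nu<1$ and intermediate budgets $1\ll B\ll n^2$, we do not have an upper bound matching Theorem 3.3. The constants in that theorem are very conservative, unlike those in Theorem 3.1. We do not claim that the dimension requirements are optimal.

## 6 Conclusion and Future Work

For convex losses on high-dimensional grids, backpropagation squares the attainable error. ST attains this error with the optimal order of backward passes. Loss values cannot match it within a subexponential budget, even when averaged into the exact gradient up to exponentially small error. Closeness to the exact gradient is thus an incomplete criterion for designing estimators. The intermediate budgets for nonsmooth losses, and grids that are fine relative to the dimension, remain open.

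## References

- Ball, K. Cube slicing in $\mathbb R^n$. *Proc. AMS*, 1986.
- Basu, A., Jiang, H., Kerger, P., and Molinaro, M. Information complexity of mixed-integer convex optimization. arXiv:2308.11153, 2023.
- Bengio, Y., Léonard, N., and Courville, A. Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432, 2013.
- Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Devolder, O., Glineur, F., and Nesterov, Y. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 2014.
- Eamaz, A. What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547, 2027.
- Gourevitch, S., Durmus, A., Moulines, E., Olsson, J., and Janati, Y. Categorical reparameterization with denoising diffusion models. arXiv:2601.00781, 2026.
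- Hooper, J. and Shekhovtsov, A. Generalized and optimal straight-through estimators. *AISTATS*, 2026.
- Jang, E., Gu, S., and Poole, B. Categorical reparameterization with Gumbel-Softmax. *ICLR*, 2017.
- Kearns, M. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.
- Kerger, P. Closing the oracle-complexity gap in derivative-free convex optimization. arXiv:2607.13335, 2026.
- Lan, G. An optimal method for stochastic composite optimization. *Math. Program.*, 2012.
- Li, H., De, S., Xu, Z., Studer, C., Samet, H., and Goldstein, T. Training quantized nets: A deeper understanding. *NeurIPS*, 2017.
- Liu, L., Dong, C., Liu, X., Yu, B., and Gao, J. Bridging discrete and backpropagation: Straight-through and beyond. *NeurIPS*, 2023.
- Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Nesterov, Y. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 1983.
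- Risteski, A. and Li, Y. Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*, 2016.
- Rudelson, M. and Vershynin, R. Smallest singular value of a random rectangular matrix. *CPAM*, 2009.
- Singer, Y. and Vondrák, J. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS*, 2015.
- Taylor, A., Hendrickx, J., and Glineur, F. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.
- Wang, D. and Bui, T. Beyond ReinMax: Low-variance gradient estimators for discrete latent variables. arXiv:2603.08257, 2026.
- Williams, R. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

## A Common Tools

**Descent.** For $f\in\mathcal F_\nu$, convexity gives $f(x')-f(x)\le\langle\nabla f(x'),x'-x\rangle$. Hence
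$$0\le f(x')-f(x)-\langle\nabla f(x),x'-x\rangle\le\|x'-x\|^{1+\nu}.\tag{2}$$
The next lemma follows the analyses of Lan (2012) and Devolder et al. (2014).

**Lemma A.1.** *Let $\sigma\ge\Delta$, $0<\eta\le\sigma^{1-\nu}/8$, $w_1=0$ and $w_{t+1}=\mathrm{clip}(w_t-\eta G_t)$. Write $G_t=\nabla f(X_t)+\zeta_t$, and fix $y\in[-1,1]^d$. Suppose that for every $t\le N$,*
$$\|X_t-w_t\|\le\sigma,\qquad E\|\zeta_t\|^2\le v^2,\qquad E\langle\zeta_t,y-w_t\rangle\le b.$$
*Then the stochastic rounding $\widehat X$ of $\frac1N\sum_{t=2}^{N+1}w_t$ satisfies*
$$E f(\widehat X)-f(y)\le\frac1{2\eta N}+\eta v^2+b+4\sigma^{1+\nu}.$$

*Proof.* Drop the index $t$ and write $w'=w_{t+1}$. Use (2) and the inequality $u^{1+\nu}\le\sigma^{\nu-1}u^2+\sigma^{1+\nu}$ for $u\ge0$ to get
$$f(w')-f(y)\le\langle G-\zeta,w'-y\rangle+2\sigma^{\nu-1}\|w'-w\|^2+3\sigma^{1+\nu}.$$
Clipping is the projection onto the cube, so
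$$2\eta\langle G,w'-y\rangle\le\|w-y\|^2-\|w'-y\|^2-\|w'-w\|^2.$$
Also $\langle\zeta,y-w'\rangle\le\langle\zeta,y-w\rangle+\eta\|\zeta\|^2+\|w'-w\|^2/(4\eta)$. The total coefficient of $\|w'-w\|^2$ is nonpositive. Sum over $t$, take expectations and apply Jensen's inequality. By (2), the final unbiased rounding adds at most $\Delta^{1+\nu}$. ∎

**Simulation.** Each lower bound draws a secret and specifies *ideal answers*, which may depend on the number of earlier backward passes. It also marks some codes as *exposed* at each stage. The *ideal run* is the run of the algorithm on the ideal answers.

**Lemma A.2.** *Suppose that, given any history of the ideal run, each fixed code is exposed with probability at most $p$. Suppose also that, outside a set of secrets of probability $p_0$, there is an $f\in\mathcal F_\nu$ for which every unexposed code gives the ideal answer and has error at least $g$. Then*
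$$\mathcal E_\nu(B,T)\ge g\,(1-p_0-(T+1)p).$$

*Proof.* With probability at least $1-p_0-(T+1)p$, the secret is good and neither the queries nor the output of the ideal run are exposed. Some fixed good secret achieves this probability over the algorithm's randomness. On this event the run on $f$ equals the ideal run, so its error is at least $g$. The error is always nonnegative. ∎

We use Hoeffding's inequality in the following form. If $s$ has independent mean-zero coordinates in $[-1,1]$, then
$$P(\langle s,x\rangle>u)\le\exp\big(-du^2/(2\|x\|^2)\big).\tag{3}$$
We also use the fact that a finite infimal convolution of an $L$-smooth convex function with a closed convex function is convex and $L$-smooth. Indeed, conjugates add, and their sum remains $1/L$-strongly convex.

## B Theorem 3.1

**Forward Lower Bound.** Let $\psi$ be $\Delta$-periodic, with $\psi(u)=u(\Delta/2-|u|)/4$ for $|u|\le\Delta/2$. It is continuously differentiable, and $|\psi''|=1/2$ almost everywhere. On the grid, $\psi=0$ and $\psi'=\Delta/8$. For uniform $s\in\{\pm1\}^d$, define
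$$F_s(x)=\frac1d\sum_i\Big(\frac{x_i^2}4-s_i\psi(x_i)\Big),\qquad f_s(x)=\min_{\tau\ge0}\Big(F_s(x-\tau s)-(1-\delta)\frac{\tau\Delta}8\Big).$$
The function $F_s$ lies in $\mathcal F_1$ and grows quadratically. Hence its infimal convolution $f_s$ is finite and lies in $\mathcal F_1$. Taking $\tau=1$ gives $f_s(s)\le-(1-\delta)\Delta/8$.

At a code $x$, the derivative in $\tau$ at zero is $\delta\Delta/8-\langle s,x\rangle/2$. Call $x$ exposed if $\langle s,x\rangle>\delta\Delta/4$. For an unexposed code the minimum is at $\tau=0$, so $f_s(x)=\|x\|^2/4\ge0$. Take this as the ideal answer. By (3), $p\le\exp(-d\delta^2\Delta^2/32)\le\delta/(T+1)$. Lemma A.2 gives the lower bound $(1-\delta)^2\Delta/8$.

**Backward Lower Bound.** Let $o=\frac\Delta2\mathbf 1$, draw $s$ as before, and set
$$F(x)=\max\Big\{\langle r,x-o\rangle-\tfrac12\|r\|^2:\ \|r\|\le\tfrac\Delta2,\ \langle s,r\rangle\le\tfrac{\delta\Delta}2\Big\}.\tag{4}$$
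Its gradient is the projection of $x-o$ onto the feasible set, so $F\in\mathcal F_1$. The code $o+\frac\Delta2s$ has loss at most $\delta\Delta^2/4$.

The ideal answers omit the second constraint. Every code has $\|x-o\|\ge\Delta/2$, so its ideal value is at least $\Delta^2/8$. Call a code exposed if its ideal maximizer violates the omitted constraint. By (3), $p\le e^{-d\delta^2/2}\le\delta/(T+1)$. Lemma A.2 gives $(1-2\delta)(1-\delta)\Delta^2/8$.

**Forward Upper Bound.** Run Algorithm 2 with $m=1$, adding $\frac\Delta8w$ to $G$. Along a coordinate interval, $h=\nabla_if$ satisfies $0\le h'\le1$. Therefore
$$\Big|\frac1\Delta\int_0^\Delta h-\frac{h(0)+h(\Delta)}2\Big|=\frac1\Delta\Big|\int_0^\Delta\Big(u-\frac\Delta2\Big)h'(u)\,du\Big|\le\frac\Delta8.$$
Given $w$, the mean of $\zeta_i$ is thus within $\Delta/8$ of $\frac\Delta8w_i$. Since $|y_i-w_i|\le1-w_iy_i$ on the cube,
$$E[\zeta_i\mid w]\,(y_i-w_i)\le\tfrac\Delta8(1-w_iy_i)+\tfrac\Delta8w_i(y_i-w_i)\le\tfrac\Delta8.$$
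Apply Lemma A.1 with $\sigma=\Delta$, $v=2\Delta$, $b=\Delta/8$, $\eta=1/8$ and $N=n^2$.

**Backward Upper Bound.** Spend one pass on $g_0=\nabla f(0)$. Start Algorithm 1 at a minimizer $w_1$ of $\langle g_0,\cdot\rangle$ over the cube. Take $N=T-1$ steps and return a uniformly random $X_t$. For any $y$ in the cube, smoothness and convexity give
$$f(X_t)-f(y)\le\langle G_t,X_t-y\rangle-\tfrac12\|G_t-\nabla f(y)\|^2 .$$
Rounding is unbiased, so $E\langle G_t,X_t-w_t\rangle=E\langle G_t-\nabla f(y),X_t-w_t\rangle$. Since $E\|X_t-w_t\|^2\le\Delta^2/4$, Young's inequality yields
$$Ef(X_t)-f(y)\le E\langle G_t,w_t-y\rangle+\Delta^2/8.$$
The projection inequality and $\|G_t-g_0\|\le1$ give
$$\sum_t\langle G_t,w_t-y\rangle\le\frac2\eta+\frac{\eta N}2+\langle g_0,w_1-w_{N+1}\rangle.$$
The last term is nonpositive. Choose $\eta=2/\sqrt N$. ∎

## C Theorem 3.2

**Part (a).** Apply Lemma A.1 with $\zeta=0$, $\sigma=\Delta$, $\eta=\Delta^{1-\nu}/8$ and $N=n^2$.

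**Part (b).** Take $m=\lceil\sqrt n\rceil$ and $\sigma=m\Delta\in[\sqrt\Delta,2\sqrt\Delta]$. Condition on $w$, and note that $\|X-w\|\le\sigma$. Set $V_i=E|\nabla_if(X)-\nabla_if(w)|^2$, so that $\frac1d\sum_iV_i\le\sigma^{2\nu}$.

By convexity, $\nabla_if(X^{i,-})\le G_i\le\nabla_if(X^{i,+})$. Given these two codes, $X$ equals each with probability $1/2$. Hence
$$E\zeta_i^2\le4V_i,\qquad|E\zeta_i|\le\tfrac12E\big[\nabla_if(X^{i,+})-\nabla_if(X^{i,-})\big].$$

Write the interval probabilities as $\rho_k=\min(k,m+1-k)^2/Z$, where $Z\ge m^3/16$ and $\rho_0=\rho_{m+1}=0$. Number the levels of the window $0,\dots,m$. Level $k$ has probability $p_k=(\rho_k+\rho_{k+1})/2$. Let $h_k$ be the mean of $\nabla_if(X)-\nabla_if(w)$ given that $X_i$ is at level $k$. The last expectation above equals $\sum_k(\rho_k-\rho_{k+1})h_k$. Moreover, $\sum_kp_kh_k^2\le V_i$ and
$$\sum_{k=0}^m\frac{(\rho_k-\rho_{k+1})^2}{p_k}\le4\sum_{k=0}^m(\sqrt{\rho_k}-\sqrt{\rho_{k+1}})^2\le\frac{4(m+1)}Z\le\frac{128}{m^2}.$$
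By Cauchy–Schwarz, $\|E\zeta\|\le6\sigma^\nu/m\le6\sigma^{1+\nu}$.

Apply Lemma A.1 with $v^2=4\sigma^{2\nu}$, $b=12\sigma^{1+\nu}$, $\eta=\sigma^{1-\nu}/8$ and $N=n$. The error is at most $21\sigma^{1+\nu}\le84\Delta^{(1+\nu)/2}$.

**Part (c).** Let $\widehat G$ be the vector computed by Algorithm 2 with $m=1$. By (2), $\|\widehat G-\nabla f(X)\|\le\Delta$. At each of $N=n^2$ steps, toss an independent coin with heads probability $p=B/(2N)$. On heads, if fewer than $B$ backward passes have been used, set
$$G=\widehat G+(\nabla f(X)-\widehat G)/p.$$
Otherwise set $G=\widehat G$.

Then $E\|\zeta\|^2\le\Delta^2/p=2/B$. Given the past, $\zeta$ has mean zero while budget remains, and norm at most $\Delta$ afterwards. By Chebyshev's inequality, the budget runs out with probability at most $2/B$. We may therefore take $b=4\Delta/B$. Lemma A.1 with $\sigma=\Delta$ and $\eta=\Delta\sqrt B/8$ gives error at most $13\Delta/\sqrt B$. ∎

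## D Theorem 3.3

Set $K=B+1$, $\gamma=1/240$ and $\alpha=\gamma^2/50$.

If $\sqrt K>\alpha n/128$, it suffices to prove a bound $c\Delta^{1+\nu}$. Use (4) with $\delta=1/4$. Its gradients differ by at most $\min(\|x-x'\|,\Delta)$, so $\Delta^{\nu-1}F\in\mathcal F_\nu$. Lemma A.2 applies with $g=\Delta^{1+\nu}/16$ and $p=e^{-d/32}$.

From now on assume $\sqrt K\le\alpha n/128$, and set
$$\sigma^2=\frac\Delta{\sqrt K},\qquad\epsilon=\frac{\alpha\sigma^2}{64},\qquad\lambda=\frac{4\epsilon}{\sqrt K}.$$
Then $\sigma^2\ge128\Delta^2/\alpha$, $\epsilon\ge2\Delta^2$ and $K\sigma^2\le1/20$. We must prove a bound $c\sigma^{1+\nu}$. We write $|\cdot|$ for the usual Euclidean norm on $\mathbb R^K$.

### D.1 Hidden Directions

Let $\xi_{j,i}$ be independent and uniform on $[-1,1]$, for $j\le K$ and $i\le d$. Define
$$s_{j,i}=\xi_{j,i}\cdot\mathbb 1\Big[|\xi_{1,i}+\dots+\xi_{l,i}|\le3\sqrt K\text{ for all }l<j\Big],\qquad y=\frac1{4\sqrt K}\sum_js_j .$$
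The stopping rule ensures that $y\in[-1,1]^d$. Write $St=\sum_jt_js_j$, and let $U$ be the span of the $s_j$. Part (ii) below is a least-common-denominator estimate in the spirit of Rudelson & Vershynin (2009).

**Lemma D.1.** *With probability at least $3/4$, both of the following hold.*

*(i) $|\langle s_j,s_l\rangle|\le\sigma^2$ for $j\ne l$; $\ |t|/2\le\|St\|\le|t|$ for all $t$; and $\langle s_j,y\rangle\ge1/(16\sqrt K)$ for all $j$.*

*(ii) Every $z\in\Delta\mathbb Z^d$ with $\|z\|\le2$ satisfies $\mathrm{dist}(z,U)\ge\gamma\min(\|z\|,\Delta)$.*

*Proof.* By Kolmogorov's inequality, a coordinate is stopped with probability at most $1/27$. The expected Gram matrix of the $s_j$ is therefore diagonal, with entries in $[26/81,1/3]$. Except with probability $2K^2e^{-d\sigma^4/2}$, every entry is within $\sigma^2$ of its mean. Since $K\sigma^2\le1/20$, all eigenvalues and row sums then lie in $[0.27,0.39]$. This gives (i).

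Fix $t$ with $|t|\ge\Delta$. The variable $\sum_jt_j\xi_{j,i}$ has a symmetric unimodal density $\varphi$. Ball (1986) proves that hyperplane sections of the unit cube have volume at most $\sqrt2$, which gives $\varphi\le1/(\sqrt2|t|)$. Hence
$$\sum_{k\in\mathbb Z}\varphi(u+k\Delta)\le\frac1\Delta+2\max\varphi\le\frac{2.5}\Delta .$$
So $(St)_i$ is within $\Delta/20$ of $\Delta\mathbb Z$ with probability at most $1/4+1/27$. The coordinates are independent. With probability at least $1-e^{-cd}$, at least half of them are farther away, and then $\mathrm{dist}(St,\Delta\mathbb Z^d)\ge\Delta/30$.

Take a union bound over a $\Delta/60$-net of $\{\Delta\le|t|\le4\}$, of size at most $(Cn)^K$. Together with (i), this gives
$$\mathrm{dist}(St,\Delta\mathbb Z^d)\ge\Delta/60\qquad\text{whenever }\Delta\le|t|\le4.\tag{5}$$
Since $d\ge Cn^2K\ln(2nT)$, the failure probabilities total at most $1/4$.

For (ii), let $St$ be the projection of $z$ onto $U$, so that $|t|\le4$. If $\|St\|\le\|z\|/2$ the claim is immediate. If $|t|\ge\Delta$ it follows from (5). Otherwise $\|z\|/2<|t|<\Delta$. Put $k=\lceil\Delta/|t|\rceil$ and apply (5) to $kt$ and the lattice point $kz$. This gives $\|z-St\|\ge\Delta/(60k)\ge|t|/120\ge\gamma\|z\|$. ∎

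The definitions in the next subsection apply to every draw. The inequalities in Sections D.2 and D.3 assume (i) and (ii).

### D.2 Prescribed Values and Gradients

Define
$$R=\{r:\|r\|\le\sigma,\ \langle s_j,r\rangle\le\lambda\text{ for all }j\},\qquad\Phi(x)=\max_{r\in R}\Big(\langle r,x\rangle-\tfrac12\|r\|^2\Big).$$
The maximizer $r(x)=\nabla\Phi(x)$ is the projection of $x$ onto $R$. Thus $\Phi$ is convex and 1-smooth. Since $0\in R$, we have $\Phi(x)\ge\frac12\|r(x)\|^2$ and $\|x-r(x)\|\le\|x\|$. If $\|r(x)\|<\sigma$, the optimality conditions give
$$x-r(x)=S\tau,\qquad\tau\ge0,\qquad\tau_j>0\ \Rightarrow\ \langle s_j,r(x)\rangle=\lambda.\tag{6}$$

Let $H=\{x\in\mathcal A:\langle s_K,x\rangle\le\Delta\}$, and let $[\cdot]_0^1$ denote clipping to $[0,1]$. For $x\in H$, set
$$\phi_0=1,\qquad\phi_j=\big[\langle s_j,x\rangle/\Delta-1\big]_0^1,\qquad v_j=\phi_{j-1}-\phi_j\qquad(1\le j\le K).$$
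Let $q(x)$ be the Euclidean projection of $v$ onto the probability simplex. Since $\phi_K=0$, we have $\sum_jv_j=1$. Hence $q_j=(v_j-\vartheta)_+$ for some $\vartheta\ge0$, and
$$q_j(x)>0\ \Rightarrow\ \langle s_j,x\rangle<2\Delta\ \text{ and }\ \phi_{j-1}>0.\tag{7}$$
Finally, set
$$\chi(x)=\big[2-4\|r(x)\|/\sigma\big]_0^1,\qquad e(x)=\chi(x)\,Sq(x),\qquad g(x)=r(x)-\alpha\Delta\,e(x).$$
Every coordinate of $e$ lies in $[-1,1]$. By (i), $q$ is $2/\Delta$-Lipschitz. The function $\chi$ is $4/\sigma$-Lipschitz. Therefore
$$\Delta\|e(x)-e(x')\|\le3\min(\|x-x'\|,\Delta).\tag{8}$$

### D.3 A Convex Function with These Data

**Lemma D.2.** *There is a convex, 8-smooth, $2\sigma$-Lipschitz function $F$ such that $F=\Phi$ and $\nabla F=g$ on $H$, while $F(y)=-\epsilon$ and $\nabla F(y)=0$.*

*Proof.* We use the interpolation theorem of Taylor et al. (2017). Finitely many triples $(x_i,g_i,f_i)$ are the points, gradients and values of a convex $L$-smooth function if and only if, for all $i,j$,
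$$f_j\ge f_i+\langle g_i,x_j-x_i\rangle+\|g_i-g_j\|^2/(2L).$$
We verify this with $L=8$.

*Pairs in $H$.* Let $x,x'\in H$ and $z=x'-x$. Primes denote quantities at $x'$. Set
$$D=\Phi(x')-\Phi(x)-\langle r,z\rangle\ \ge\ \tfrac12\|r-r'\|^2.$$
We need
$$D+\alpha\Delta\langle e,z\rangle\ge\|g-g'\|^2/16.\tag{9}$$
This is clear if $\chi=\chi'=0$. Otherwise we claim that
$$\|r-r'\|\ge\gamma\min(\|z\|,\Delta).\tag{10}$$
If both $\|r\|$ and $\|r'\|$ are below $\sigma$, then $z-(r'-r)\in U$ by (6), and (ii) applies. If not, one norm equals $\sigma$ and the other is below $\sigma/2$, which also gives (10).

By (8) and (10), $\|g-g'\|\le2\|r-r'\|$. The right side of (9) is thus at most $D/2$. It remains to show that $-\alpha\Delta\langle e,z\rangle\le D/2$, and we may assume $\chi>0$.

Suppose first that $\|z\|\le\Delta$. Grid vectors satisfy $\Delta|z_i|\le z_i^2$, so
$$\Delta|\langle e,z\rangle|\le\|z\|^2\le2D/\gamma^2,$$
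which suffices.

Suppose now that $\|z\|>\Delta$, so that $D\ge\gamma^2\Delta^2/2$. We bound the two terms of $\langle e,z\rangle=\langle e,x'-r\rangle-\langle e,x-r\rangle$.

For the second term, use (6), where $|\tau|\le2\|x-r\|\le2$. Take $j$ with $q_j>0$. If $\tau_j>0$, then $\langle s_j,x-r\rangle\le2\Delta$ by (6) and (7). If $\tau_j=0$, then (i) gives $\langle s_j,S\tau\rangle\le\sigma^2\sqrt K|\tau|\le2\Delta$. Hence $\langle e,x-r\rangle\le2\Delta$.

For the first term, let $\tilde e=e+16\Delta y$. By (i), $\|y\|\le1/4$, $\|\tilde e\|\le2$, and $\langle s_j,\tilde e\rangle\ge-\sigma^2+\Delta/\sqrt K=0$ for every $j$. Since $\|r\|<\sigma/2$, it follows that $r-\Delta\tilde e\in R$. Inserting this point into the maximum defining $\Phi(x')$, and using $\|x'-r\|\le2$, we get
$$D\ge-\Delta\langle\tilde e,x'-r\rangle-2\Delta^2\ge-\Delta\langle e,x'-r\rangle-10\Delta^2.$$
The two bounds together give
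$$-\Delta\langle e,z\rangle\le D+12\Delta^2\le\frac{25D}{\gamma^2}=\frac D{2\alpha}.$$
This proves (9).

*Pairs involving $y$.* Let $x\in H$. Then
$$\|g\|^2/16\le(\|r\|^2+\alpha^2\Delta^2\chi)/8\le\Phi(x)+\epsilon,$$
which is one of the two required inequalities.

For the other, note that $\Phi(x)-\langle r,x\rangle=-\frac12\|r\|^2$ and $\langle r,y\rangle\le\lambda\sqrt K/4=\epsilon$. By (i) and (7), $\Delta\langle e,y-x\rangle\ge\chi(\sigma^2/16-2\Delta^2)$. Therefore
$$\Phi(x)+\langle g,y-x\rangle+\frac{\|g\|^2}{16}\le\epsilon-\frac38\|r\|^2-\alpha\chi\Big(\frac{\sigma^2}{16}-3\Delta^2\Big)\le\epsilon-\frac38\|r\|^2-2\epsilon\chi.$$
Either $\chi=1$ or $\|r\|>\sigma/4$. In both cases the right side is at most $-\epsilon$.

An 8-smooth convex interpolant therefore exists. All prescribed gradients have norm at most $2\sigma$. Infimal convolution with $2\sigma\|\cdot\|$ thus preserves the data and makes the function $2\sigma$-Lipschitz. ∎

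Set $f=\sigma^{\nu-1}F/8$. The gradients of $F$ differ by at most $\min(8\|z\|,4\sigma)\le8\sigma^{1-\nu}\|z\|^\nu$, so $f\in\mathcal F_\nu$.

A code nearest to $y$ lies within $\Delta/2$ of it, and so has $F\le-\epsilon+\Delta^2\le-\epsilon/2$. Since $F\ge0$ on $H$, every code in $H$ has error at least
$$\sigma^{\nu-1}\epsilon/16=\alpha\sigma^{1+\nu}/1024 .$$

### D.4 Each Backward Pass Reveals at Most One Direction

Suppose $k\le B=K-1$ backward passes have been made. Define the ideal answers by the formulas of Section D.2, multiplied by $\sigma^{\nu-1}/8$, with two changes. We omit the constraints $j>k$ from $R$, and we set $\phi_j=0$ for $j>k$. Let $r_k(x)$ be the resulting projection.

The ideal value depends only on $s_1,\dots,s_k$. By (7), the ideal gradient depends only on $s_1,\dots,s_{k+1}$. By induction, a history of the ideal run that contains $k$ backward passes is determined by $s_1,\dots,s_k$ and the algorithm's randomness.

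Call $x$ exposed if, for some $j>k$,
$$\langle s_j,x\rangle>\Delta\qquad\text{or}\qquad\langle s_j,r_k(x)\rangle>\lambda.$$
An unexposed code lies in $H$, has $r(x)=r_k(x)$, and gives the ideal answer.

Given the history, each $s_j$ with $j>k$ has independent mean-zero coordinates in $[-1,1]$. We have $\|x\|\le1$, $\|r_k(x)\|\le\sigma$ and $\lambda^2/\sigma^2\ge\alpha\Delta^2/(2K)$. By (3), each code is exposed with probability at most
$$p=2K\exp\Big(-\frac{\alpha d}{4n^2K}\Big).$$
For a large enough constant $C$, the assumption on $d$ gives $(T^2+1)p\le1/4$. Lemma A.2 with $p_0=1/4$ yields
$$\mathcal E_\nu(B,T)\ge\alpha\sigma^{1+\nu}/2048 .$$
Since $\Delta^2+\Delta/\sqrt K\le2\sigma^2$, the theorem follows. ∎

## E Remarks 4.1 and 4.2

**Remark 4.1.** In both constructions of Appendix D, true and ideal values differ by at most 1 at every code. For (4), both lie in $[0,3\Delta/4]$ before scaling. For the main construction, $F(0)=0$ gives $|F|\le2\sigma$ on codes, and the ideal values lie in $[0,\sigma]$ before scaling.

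In the ideal run, answer a statistical query $\mu$ with the $\mu$-weighted sum of the ideal values. Its error is at most the $|\mu|$-mass of the exposed codes. By Markov's inequality, this mass exceeds $1/T$ with probability at most $Tp$. Let the actual oracle return the ideal answer whenever it is within tolerance, and the true answer otherwise. The proof of Lemma A.2 now applies with $(T^2+1)p$ in place of $(T+1)p$. This quantity is at most $1/4$ in both constructions. ∎

**Remark 4.2.** Let $\bar w=\langle\mathbf 1,w\rangle$. For $|w_i|\le\Delta$, stochastic rounding gives $E X_i^2=\Delta|w_i|$. Hence
$$\mathcal L(w)=\frac\Delta2\Big(1-\frac1d\Big)\frac1d\sum_i|w_i|+\frac{\|w\|^2}{2d}-\frac{\bar w^2}2-\frac{\Delta\bar w}8 .$$
On the stated box, for $w_i\ne0$,
$$\mathrm{sign}(w_i)\,\nabla_i\mathcal L(w)\ge\frac{3\Delta}8-|\bar w|-\frac\Delta8\ge\frac\Delta8 .$$
Finally, $f(0)=0$ and $f(\mathbf 1)=-\Delta/8$. ∎
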